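# Noise eigenvectors improve the rate of spectral mixed membership estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mixed-ISC method of Qing and Wang estimates memberships in $K$ communities from $K+1$ eigenvectors. We ask what happens with $K+m$ eigenvectors. Under the degree-corrected mixed membership (DCMM) model the $m$ extra eigenvectors are noise, yet they can reduce the error by a polynomial factor. If degrees have order $d$ and a small fraction $q$ of the nodes are mixed, the error has order $d^{-1/2}$ for every fixed $m$. It falls to the minimax order $q\sqrt{\log(1/q)/d}$ at a suitable $m\asymp q^{-2}\log(1/q)$, and then rises again. We find this error curve with its constants, and give a data-driven choice of $m$ that attains the minimax order.

## 1 Introduction

A spectral method for a network with $K$ communities usually keeps $K$ eigenvectors. Jin, Ke and Luo [9] observed that in some real networks the next eigenvector also carries label information. Qing and Wang [15] used this idea in Mixed-ISC, which applies $K$-medians to $K+1$ weighted eigenvectors of a regularized Laplacian and then projects each node onto the $K$ centers. The use of $K$-medians comes from OCCAM [17].

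In the SNAP ego-networks analyzed in [15], the mean proportion of mixed nodes is between 0.5% and 2%, depending on the platform. This suggests the following regime.

**Definition 1.1.** A network with $n$ nodes is *$q$-overlapping* if at most $qn$ nodes belong to more than one community.

How many eigenvectors should Mixed-ISC keep on such a network? Under DCMM the population Laplacian has rank $K$, so one expects the answer $K$ when the signal is strong. Table 1 shows that this is wrong.

*Table 1. Error of Mixed-ISC with $K+m$ eigenvectors, when $d^{-1/10}\le q\to0$.*

| Extra eigenvectors | Order of the mixed-Hamming error |
|---|---|
| $m=O(q^{-2})$, including $m=0,1$ | $d^{-1/2}$ |
| data-driven $\hat m\asymp q^{-2}\log(1/q)$ | $q\sqrt{\log(1/q)/d}$ (minimax) |
| $Cq^{-2}\log(1/q)\le m\le\sqrt d$ | $q\sqrt{m/d}$ |

For $q=d^{-1/10}$, the error improves from $d^{-1/2}$ to $d^{-3/5}\sqrt{\log d}$. We know of no earlier result in which overspecifying the dimension improves the rate of a spectral network estimator. The result differs from the closest work in three respects.

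- **The effect of dimension.** Fishkind et al. [5] show that spectral clustering stays consistent when only an upper bound on the rank is known. Taing and Levin [16] prove consistency of overspecified embeddings, with a slower rate. In both papers the extra dimensions are a cost.
- **The rate.** With bounded degree heterogeneity, the bounds for the $K$-eigenvector methods in [8, 10, 14] have order at best $d^{-1/2}$. This order is optimal when many nodes are mixed [7], but not when $q\to0$.
- **The source of sparsity.** Arroyo and Levina [2] obtain sparse memberships by explicit thresholding, and the factor $q\sqrt{\log(1/q)}$ is familiar from sparse normal means [4]. Here the noise eigenvectors themselves create the threshold. A related effect in regression is that noise covariates act as a ridge penalty [12].

Section 2 gives the model, Section 3 the algorithm and Section 4 the results. Section 5 works out an example, and Section 6 discusses limitations. The proofs are in the Appendix.

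## 2 Settings and Model

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The $i$-th row of $X$ is $X_i$, and $X'$ is the transpose. Positive constants $c,C$ may change from line to line. "With high probability" (w.h.p.) means with probability $1-O(n^{-3})$.

Fix $K\ge2$. Under DCMM [8], the adjacency matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli variables with means
$$\Omega_{ij}=\theta_i\theta_j\,\pi_iP\pi_j'.$$
The same formula defines $\Omega_{ii}$. The probability vectors $\pi_i$ are the rows of $\Pi$, and $\mathcal N_k=\{i:\pi_i(k)=1\}$ is the set of pure nodes of community $k$. All parameters may depend on $n$. We assume the following.

**(A1)** $n^{c}\le d=o(n)$, and $\theta_i\asymp\sqrt{d/n}$ uniformly in $i$. All entries and singular values of the symmetric matrix $P$ lie in $[c,C]$. The regularizer $\tau\in[0,Cd]$ is deterministic.

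**(A2)** For each $k$ and each fixed $u\in(0,1]$,
$$\liminf_n n^{-1}\#\{i\in\mathcal N_k:\theta_i\ge(1-u)\theta_{\max}\}\ge cu.$$

For example, (A2) holds if $|\mathcal N_k|\asymp n$ and the numbers $\theta_i\sqrt{n/d}$ are equal, or are sampled from a density bounded below on its supporting interval.

Put $\vartheta_i=\theta_i\sqrt{n/d}$ and $\delta_i=(\tau+\sum_j\Omega_{ij})/d$, and define
$$F=\operatorname{diag}(\vartheta)\Pi,\qquad \Delta=\operatorname{diag}(\delta),\qquad M=F'\Delta^{-1}F/n.$$
Then $\delta_i\asymp1$, and the eigenvalues of $M$ have order one.

The matrix $\Omega$ determines $F$ only up to the order and scale of its columns. We fix the scale by requiring all diagonal entries of $PMP$ to have a common value $\kappa^2$. This rescales the columns by factors of order one and preserves (A1). Condition (A2) need only hold before the rescaling.

The matrix $V=PM^{1/2}/\kappa$ now has unit rows $v_1,\dots,v_K$. Up to a rotation, the eigenvalue-weighted and row-normalized eigenvectors of the population Laplacian have rows
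$$X_i^*=\pi_iV/\|\pi_iV\|.$$
Thus this normalization is the one in which projection onto the $v_k$ returns $\Pi$.

Let $\mathcal M_k$ be the set of mixed nodes for which $v_k$ is the vertex nearest to $X_i^*$, with ties broken arbitrarily. The *margin* of a node is its distance to the second nearest vertex minus its distance to the nearest.

**(A3)** The network is $q$-overlapping, with $d^{-1/10}\le q\to0$. Each $\mathcal M_k$ contains at least $cqn$ nodes whose margin and smallest membership weight are both at least $c$.

For the exact constants only, we also use:

**(A4)** For every sequence $\epsilon_n\to0$, only $o(qn)$ mixed nodes have margin or smallest membership weight below $\epsilon_n$.

## 3 Methodology

The following algorithm is Mixed-ISC [15] when $m=1$.

**Spectral step.** Let $D$ be the degree matrix and $L_\tau=(D+\tau I)^{-1/2}A(D+\tau I)^{-1/2}$. Order its eigenpairs $(\hat\lambda_j,\hat\eta_j)$ by decreasing $|\hat\lambda_j|$. Form $\hat X=[\hat\lambda_1\hat\eta_1,\dots,\hat\lambda_{K+m}\hat\eta_{K+m}]$ and normalize its rows to obtain $\hat X^*$.

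**Center hunting step.** Let the rows $\hat v_1,\dots,\hat v_K$ of $\hat V$ minimize $\sum_i\min_k\|\hat X_i^*-\hat v_k\|$.

**Reconstruction step.** Put $\hat Y=\hat X^*\hat V'(\hat V\hat V')^{-1}$ and $\hat\pi_i=(\hat Y_i)_+/\|(\hat Y_i)_+\|_1$.

Zero rows may be normalized arbitrarily. The mixed-Hamming error is
$$\operatorname{Err}(m)=\min_O n^{-1}\|\hat\Pi O-\Pi\|_1,$$
where $O$ ranges over permutation matrices.

**Choice of $m$.** Let $\hat q(m)$ be the fraction of nodes estimated as mixed, and let $\bar d$ be the observed average degree. Choose
$$\hat m\in\operatorname*{argmin}_{1\le m\le\bar d^{1/3}}\ m^{1/4}\,\hat q(m).$$

Three remarks explain the role of $m$.

- The extra coordinates spread each pure cluster over a radius of order $\sqrt{m/d}$. A wider cluster holds its median less firmly, so the mixed nodes pull each center inward by about $q\sqrt{m/d}$.
- The projection then removes the extra coordinates to first order, leaving only this shift.
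- After the shift, taking positive parts soft-thresholds the errors of the pure nodes, at about $q\sqrt m$ standard deviations.

## 4 Main results

Throughout, (A1)–(A3) hold and $0\le m\le\sqrt d$. Set
$$\sigma=d^{-1/2},\qquad s=\sigma\sqrt m,\qquad t=q\sqrt m,\qquad \beta=\sigma(1+t).$$
With $W=A-\mathbb EA$, define
$$\alpha_i=\frac{\kappa\vartheta_i}{\sqrt{\delta_i}},\qquad \xi_i=\frac{\sigma}{\vartheta_i}\sum_j\frac{W_{ij}}{\delta_j}F_j(PM)^{-1},\qquad \nu_{il}^2=\operatorname{Var}\xi_i(l)\asymp1 .$$
The first lemma separates the leading $K$ coordinates from the others.

**Lemma 4.1.** *W.h.p., after a rotation of the first $K$ columns, for all $m$,*
$$\sqrt n\,\hat X_i=\hat\alpha_i\big((\pi_i+e_i)V,\ z_i\big),\qquad \hat\alpha_i=\alpha_i\big(1+O(\sigma\sqrt{\log n})\big).$$
*The matrices $e,\xi,Z$ with rows $e_i,\xi_i,z_i$ satisfy*
$$\|e-\sigma\xi\|_F\le C\sqrt n\,\sigma^2\log n,\qquad \|\xi\|_F\le C\sqrt n,\qquad \|Z\|\le C\sqrt n\,\sigma .$$

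Next we need the lengths of the $z_i$. Edge eigenvectors of Erdős–Rényi graphs are studied in [6]. Here the variances are unequal and the degree normalization is random, and we use a variational argument. Let $H=\sigma\Delta^{-1/2}W\Delta^{-1/2}$ and $S_{ij}=\mathbb EH_{ij}^2$. Let $x$ maximize
$$\Psi(x)=2\sum_i\sqrt{x_i(Sx)_i}$$
over probability vectors. Put $\mathcal E=\Psi(x)$ and $\omega_i=\mathcal E\sqrt{nx_i}/\alpha_i$. For $m\ge1$, let $\gamma=m^{-1/100}$ and $\zeta=m^{-3/4}+d^{-1/9}$.

**Lemma 4.2.** *We have $\omega_i\asymp1$. There is a constant $m_0$ such that, w.h.p., for every $m\ge m_0$, all but $C\zeta n$ nodes satisfy*
$$\|z_i\|=(1+O(\gamma))\,s\,\omega_i .$$

The shift of the centers is described by the $K\times K$ matrix $b$ with rows
$$b_k=\Big(q\sum_{i\in\mathcal N_k}\omega_i^{-1}\Big)^{-1}\sum_{i\in\mathcal M_k}\frac{(X_i^*-v_k)V^{-1}}{\|X_i^*-v_k\|}.$$
Its entries are bounded, and its off-diagonal entries are at least $c$ by (A3).

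**Lemma 4.3.** *W.h.p., for all $m$, the centers can be ordered so that $\hat V=((I+B)V,\ G)$ with*
$$\|B\|+\|G\|\le C\beta,\qquad B_{kl}\ge\sigma(ct-C)\quad(k\ne l).$$
*If (A4) holds and $m\to\infty$, then $B_{kl}=\sigma tb_{kl}+o(\beta)$ for $k\neq l$, and $B_{kk}=\sigma tb_{kk}+o(\beta)+O(\sigma)$.*

Let $\psi(u)=\mathbb E(N(0,1)-u)_+$. For a $K\times K$ matrix $U$, put
$$\Phi(U)=\frac2n\sum_k\sum_{i\in\mathcal N_k}\sum_{l\ne k}\nu_{il}\,\psi(U_{kl}/\nu_{il}).$$

**Lemma 4.4.** *W.h.p., uniformly in $m$, the pure nodes contribute $\sigma\Phi(B/\sigma)+o(q\beta)$ to $\operatorname{Err}(m)$, and the mixed nodes contribute at most $Cq\beta$.*

These lemmas lead to the error curve.

**Theorem 4.5.** *W.h.p., simultaneously for all $0\le m\le\sqrt d$,*
$$c\big(e^{-Cq^2m}+q\sqrt m\big)\le\sqrt d\,\operatorname{Err}(m)\le C\big(e^{-cq^2m}+q\sqrt m\big).$$

For the constants, let $\Gamma=(qn)^{-1}\sum_{i\text{ mixed}}\|\pi_ib-(\pi_ib\mathbf 1)\pi_i\|_1$.

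**Theorem 4.6.** *Suppose also that (A4) holds and $m\to\infty$. Then $\Gamma\asymp1$, and for each fixed $\epsilon\in(0,1)$, w.h.p.,*
$$(1-\epsilon)\{\Phi((1+\epsilon)tb)+\Gamma qt\}\le\sqrt d\,\operatorname{Err}(m)\le(1+\epsilon)\{\Phi((1-\epsilon)tb)+\Gamma qt\}.$$

Finally, the rule $\hat m$ attains the best possible order without knowing $q$.

**Theorem 4.7.** *(a) W.h.p., $\hat m\asymp q^{-2}\log(1/q)$ and*
$$\operatorname{Err}(\hat m)\le Cq\sqrt{\log(1/q)/d}.$$
*The error bound therefore also holds in expectation.*

*(b) For any estimator, one can change at most $qn$ rows of $\Pi$ and renormalize, so that (A1)–(A3) hold with $2q$ in place of $q$ and the expected error is at least $cq\sqrt{\log(1/q)/d}$.*

**Remark 4.8.** The theorems use the extra eigenvectors only through Lemma 4.2 and the bound on $\|Z\|$. Suppose we replace the extra columns of $\hat X$ by simulated columns with independent $N(0,\mathcal E^2x_i/d)$ entries. Both properties still hold, by the standard chi-square and Gaussian matrix bounds. The theorems then hold with the same $\Phi$, $b$ and $\Gamma$. The gain thus requires no label information in the extra eigenvectors.

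## 5 An example

Let $K=2$ and $\theta_i=\sqrt{d/n}$. Let $P$ have unit diagonal and fixed off-diagonal entry $\rho\in(0,1)$. Take two equal pure groups, and $qn/2$ nodes at each of $(1-y,y)$ and $(y,1-y)$, for a fixed $y\in(0,1/2)$. Let $\varphi$ be the limiting angle between a mixed row $X_i^*$ and its nearest vertex.

The rows of $S$ have asymptotically equal sums, so $x$ is asymptotically uniform. Up to factors $1+o(1)$, the definitions give
$$\nu=\frac{\sqrt{2\rho(1+\rho)}}{1-\rho^2},\qquad \frac{b_{12}}\nu=\cos\frac\varphi2\,\sqrt{\frac{2(1+\rho^2)}\rho},\qquad\Gamma=2(1-2y)b_{12},$$
where $\nu=\nu_{i2}$ for $i\in\mathcal N_1$. The curve in Theorem 4.6 becomes $2\nu\{\psi(u)+(1-2y)qu\}$ with $u=tb_{12}/\nu$. Define
$$m_*=\frac{\rho}{(1+\rho^2)\cos^2(\varphi/2)}\cdot\frac{\log(1/q)}{q^2}.$$
If $m/m_*\to r$, then w.h.p.
$$\sqrt d\,\operatorname{Err}(m)=\begin{cases}q^{\,r+o(1)},&0<r<1,\\[2pt](2+o(1))\,\nu(1-2y)\,q\sqrt{2r\log(1/q)},&r>1.\end{cases}$$
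The optimal number of extra eigenvectors is therefore $(1+o(1))m_*$.

## 6 Discussion

For Mixed-ISC, the number of eigenvectors acts as a regularization parameter. When overlap is rare, its best value tends to infinity even though the spectrum has a large gap after position $K$.

Our results concern strong signal networks and exact $K$-medians. They do not explain the numerical gains in [15], which were obtained with $K$-means and $m=1$. We have not optimized the restrictions $q\ge d^{-1/10}$ and $m\le\sqrt d$. Weak signal networks and logarithmic degrees remain open. At logarithmic degrees the extra eigenvectors may localize, and the mechanism may then fail.

## Appendix A Proofs

### A.1 Results used

**Upper edge.** Let $X$ be a deterministic symmetric $n\times n$ matrix plus a sum of independent centered symmetric matrices of norm at most $R$. Put $\varsigma^2=\|\mathbb E(X-\mathbb EX)^2\|$ and $v^2=\|\operatorname{Cov}(X)\|$, and let $X_{\rm free}$ be the semicircular model with the same mean and covariance. By [3, Section 2.3], with probability at least $1-2ne^{-y}$,
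$$\lambda_{\max}(X)\le\lambda_{\max}(X_{\rm free})+C\big(\sqrt{v\varsigma}\log^{3/4}n+v\sqrt y+R^{1/3}\varsigma^{2/3}y^{2/3}+Ry\big).$$
For $X=\pm H+\operatorname{diag}(a)$ we have $\varsigma\le C$, $v\le Cn^{-1/2}$ and $R\le C\sigma$. Lehner's formula [13] states that
$$\lambda_{\max}(X_{\rm free})=\inf_{Y\succ0}\lambda_{\max}\big(\operatorname{diag}(a)+Y^{-1}+\mathbb E[HYH]\big).$$
Take $Y=\operatorname{diag}(f)$. For deterministic vectors $a$ and $f>0$, and $y\ge\log n$, we obtain
$$\mathbb P\Big(\lambda_{\max}(\pm H+\operatorname{diag}a)>\max_i\{a_i+f_i^{-1}+(Sf)_i\}+Cd^{-1/6}y\Big)\le2ne^{-y}.\tag{1}$$
In particular, $\|W\|\le C\sqrt d$ w.h.p.

**Moments.** Let $H^{\rm G}$ be the centered Gaussian matrix with the covariance of $H$, and let $\operatorname{tr}$ be the normalized trace. By [3, Section 2.2], for integers $p\ge1$,
$$\big|(\mathbb E\operatorname{tr}H^{2p})^{1/2p}-(\mathbb E\operatorname{tr}(H^{\rm G})^{2p})^{1/2p}\big|\le C\sigma p^2.\tag{2}$$

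**Suprema.** Let $T=\sup_f\sum_jf_j(Y_j)$ over a separable class, with the $Y_j$ independent. Suppose that the summands are centered and bounded by $R$ in modulus, and that each sum has variance at most $v^2$. By [11], with probability at least $1-e^{-y}$,
$$T\le\mathbb ET+C\sqrt{(v^2+R\,\mathbb ET)y}+CRy.\tag{3}$$

### A.2 Proof of Lemma 4.1

Let $\hat\Delta=(D+\tau I)/d$, $\hat F=\hat\Delta^{-1/2}F/\sqrt n$ and $\hat M=\hat F'\hat F$. Bernstein's inequality gives $\|\hat\Delta-\Delta\|\le C\sigma\sqrt{\log n}$.

Expand $\hat\Delta^{-1}$ around $\Delta^{-1}$ in $\hat M$. The linear term is $O(\sqrt{\log n/(nd)})$ by Bernstein's inequality, and the remainder is $O(\sigma^2\log n)$. Hence $\|\hat M-M\|\le C\sigma^2\log n$.

We have
$$L_\tau=\hat FP\hat F'+\hat W,\qquad\hat W=d^{-1}\hat\Delta^{-1/2}(A-\Omega)\hat\Delta^{-1/2},\qquad\|\hat W\|\le C\sigma.\tag{4}$$
The $K$ nonzero eigenvalues of $\hat FP\hat F'$ have modulus at least $c$. Put $U_0=\hat F\hat M^{-1/2}$ and $\hat U=[\hat\eta_1,\dots,\hat\eta_K]$. By the Davis–Kahan theorem, the principal angles between their ranges are $O(\sigma)$. So some orthogonal $O$ satisfies $\|\hat UO-U_0\|_F\le C\sigma$ and $U_0'\hat UO=I+O(\sigma^2)$. With errors in Frobenius norm, it follows that
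$$\begin{aligned}\sqrt n\,\hat\Delta^{1/2}L_\tau\hat UO&=FP\hat M^{1/2}+d^{-1}(A-\Omega)\hat\Delta^{-1}F\hat M^{-1/2}+O(\sqrt n\sigma^2)\\&=\kappa\operatorname{diag}(\vartheta)(\Pi+\sigma\xi)V+O(\sqrt n\sigma^2\log n).\end{aligned}$$
Take $\hat\alpha_i=\kappa\vartheta_i\hat\Delta_{ii}^{-1/2}$. The bound on $\xi$ follows from $\|W\|\le C\sqrt d$. The bound on $Z$ follows from orthonormality and $|\hat\lambda_{K+1}|\le\|\hat W\|$. ∎

### A.3 Proof of Lemma 4.2

Put $\epsilon_0=d^{-1/8}$ and $\epsilon_1=\epsilon_0\log n$. Note that $S_{ii}=0$ and $S_{ij}\asymp1/n$ for $i\neq j$.

**Step 1: the maximizer is flat.** Clearly $\mathcal E\asymp1$. For each $i$ we have $\Psi(x)\le Cn^{-1/2}+C\sqrt{1-x_i}$. Thus $x_i\le1-c$ and $(Sx)_i\asymp1/n$. Also $x_i>0$, since moving mass $u$ to a zero coordinate gains order $\sqrt u$ and loses $O(u)$.

Put $g_i=\sqrt{x_i/(Sx)_i}$. The Lagrange condition and the homogeneity of $\Psi$ give
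$$g_i^{-1}+(Sg)_i=\mathcal E.\tag{5}$$
Hence $g_i\ge c$. Since $g_i^2\asymp nx_i$, we also have $\sum_ig_i^2\le Cn$.

In the parametrization of (A2), there are positive column vectors $\mu,\tilde\mu$ such that
$$(Sg)_i=\frac{\vartheta_i\pi_i\tilde\mu}{\vartheta_i\pi_i\mu+\tau/d}+o(1).$$
This fraction is nondecreasing in $\vartheta_i$, and its maximum over $\pi_i$ occurs at a pure membership. Multiplying $\vartheta_i$ by $1-u$ multiplies it by at least $1-u$. By (A2), at least $cun$ nodes $j$ therefore satisfy $(Sg)_j\ge(1-u)\max_i(Sg)_i-o(1)$.

By (5), these nodes have $g_j^{-1}\le g_{\max}^{-1}+u\mathcal E+o(1)$. The bound on $\sum g_j^2$ now gives $g_{\max}^{-1}\ge c\sqrt u-u\mathcal E-o(1)$. Taking $u$ small and fixed proves $g_i\asymp1$. Thus $x_i\asymp1/n$ and $\omega_i\asymp1$.

**Step 2: many eigenvalues lie near the edge.** We first derive a weak form of the square-root edge behavior studied in [1]. Let $\varrho$ be the spectral distribution of $H_{\rm free}$. By (5) and Lehner's formula, it is supported in $[-\mathcal E,\mathcal E]$.

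For small $w>0$, let $f_i(w)\ge c$ be the diagonal entries of the expected resolvent of $H_{\rm free}$ at $\mathcal E+w$. By the expansion of its moments over plane trees, $f$ is the increasing limit of the iteration $f\mapsto1/(\mathcal E+w-Sf)$ started at zero. So $h=g-f\ge0$, and (5) gives
$$h_i/(g_if_i)=w+(Sh)_i.$$
Multiply by $x_i$, sum over $i$, and use $x_i/g_i^2=(Sx)_i$. This yields $\sum_ix_ih_i^2/(g_i^2f_i)=w$, so $n^{-1}\sum h_i^2\asymp w$. Also $h_i\le C(w+\bar h)$, where a bar denotes the average. Therefore
$$\bar g-\bar f(w)\asymp\sqrt w,\qquad\text{where }\ \bar f(w)=\int\frac{d\varrho(\lambda)}{\mathcal E+w-\lambda}.$$

Comparing $w$ with a large constant multiple of $w$ gives $\int(\mathcal E+w-\lambda)^{-2}d\varrho\ge cw^{-1/2}$. For a constant $\Lambda\ge2$, the part of this integral over $\lambda\le\mathcal E-\Lambda w$ is at most
$$\frac{2\{\bar f(w)-\bar f(\Lambda w)\}}{(\Lambda-1)w}\le C(\Lambda w)^{-1/2}.$$
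For large $\Lambda$ we conclude that $\varrho([\mathcal E-\Lambda w,\mathcal E])\ge cw^{3/2}$. Hence $\int\lambda^{2p}d\varrho\ge cp^{-3/2}\mathcal E^{2p}$.

Take $p=\lfloor d^{1/7}\rfloor$. Every term in Wick's formula for $\mathbb E\operatorname{tr}(H^{\rm G})^{2p}$ is nonnegative, and the noncrossing terms sum to $\int\lambda^{2p}d\varrho$. So (2) gives $\mathbb E\operatorname{tr}H^{2p}\ge cp^{-3/2}\mathcal E^{2p}$.

Let $N$ count the singular values of $H$ above $\mathcal E-\epsilon_0$. Then
$$\operatorname{tr}H^{2p}\le(\mathcal E-\epsilon_0)^{2p}+C\mathcal E^{2p}N/n+\|H\|^{2p}\,1\{\|H\|>\mathcal E+1/p\}.$$
The first term is at most $\mathcal E^{2p}e^{-d^c}$. So is the expectation of the last term, by integrating (1) with $a=0$ and $f=g$. Thus $\mathbb EN\ge cn^{11/14}$.

Changing one row and column of $H$ changes $N$ by at most four. The bounded differences inequality gives $N\ge n^{3/4}\ge2K+m$ w.h.p.

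By (4), $\sqrt dL_\tau=H+J+O(\sigma\sqrt{\log n})$ in spectral norm. Here $J$ has rank $K$, and its nonzero eigenvalues have modulus at least $c\sqrt d$. By (1), $\|H\|\le\mathcal E+\epsilon_0$ w.h.p. Weyl's inequalities for singular values now give
$$\sqrt d\,|\hat\lambda_j|=\mathcal E+O(\epsilon_0),\qquad K<j\le K+m.\tag{6}$$
For these $j$, the eigenvalue equation implies $\|J\hat\eta_j\|\le C$, and so $|\hat\eta_j'J\hat\eta_j|\le C\sigma$. With $\chi_j=\operatorname{sign}\hat\lambda_j$, we obtain
$$(\mathcal E+\epsilon_0)I-\chi_jH\succeq0,\qquad\hat\eta_j'\{(\mathcal E+\epsilon_0)I-\chi_jH\}\hat\eta_j\le C\epsilon_0.\tag{7}$$

**Step 3: an inequality for all sets of nodes.** Fix a nonempty set $\mathcal I$, a number $r\in[-1/2,1]$ and a level $Q>0$. Put $f=g(1+r1_{\mathcal I})$ and $a=\mathcal E-1/f-Sf$, with products and reciprocals taken entrywise. Consider
$$T=\sup\frac1m\sum_{j=1}^m u_j'(\chi_jH+\operatorname{diag}a-\mathcal EI)u_j .$$
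The supremum is over all signs $\chi_j$ and all $U=[u_1,\dots,u_m]$ with $\|U\|\le1$ and $\max_i\|U_i\|^2\le mQ$. By (1), $\mathbb ET\le\epsilon_0$.

The random part of the objective is the inner product of $H$ with $U\operatorname{diag}(\chi)U'/m$. This matrix has entries at most $Q$ in modulus and squared Frobenius norm at most $1/m$. The random part is also bounded by $\|H\|$.

The deterministic part lies in $[-C,C]$. Split the class into $O(1/\epsilon_0)$ pieces, on each of which the deterministic part varies by at most $\epsilon_0$. Apply (3) to each piece with $v^2=C/(nm)$ and $R=C\sigma Q$. With probability at least $1-Ce^{-y}/\epsilon_0$,
$$T\le C\Big(\epsilon_0+\sqrt{y/(nm)}+\sqrt{y\sigma Q}+y\sigma Q\Big).$$
Take $y=11|\mathcal I|\log(en/|\mathcal I|)$. By a union bound, this holds w.h.p. for all $\mathcal I$, all $m\ge m_0$, all $r\in\{1,\gamma,-\gamma\}$, and all levels $Q_k=d^{k/4}/n$ with $1\le k\le k_0$. Here $k_0$ is a constant with $Q_{k_0}\ge1$, which exists because $d\ge n^c$.

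Define
$$p_i=\frac1m\sum_{j=K+1}^{K+m}\hat\eta_j(i)^2,\qquad\tilde p_i=p_i1\{p_i\le Q\},\qquad\mu(Q)=\sum_{i:\,p_i>Q}p_i.$$
Let $U$ consist of the extra eigenvectors, with the rows having $p_i>Q$ set to zero. By (7) and the triangle inequality for a positive semidefinite form,
$$\frac1m\sum_ju_j'(\mathcal EI-\chi_jH)u_j\le C(\epsilon_0+\mu(Q)).$$
Thus $a'\tilde p\le T+C(\epsilon_0+\mu(Q))$. Writing out $a$ by means of (5), we get
$$\sum_{i\in\mathcal I}r\Big\{\frac{\tilde p_i}{(1+r)g_i}-g_i(S\tilde p)_i\Big\}\le C\Big(\epsilon_0+\mu(Q)+\sqrt{\frac y{nm}}+\sqrt{y\sigma Q}+y\sigma Q\Big).\tag{8}$$

**Step 4: large rows carry little mass.** In (8), take $r=1$, $Q=Q_{k+1}$ and $\mathcal I=\{i:Q_k<p_i\le Q_{k+1}\}$. Then $|\mathcal I|\le1/Q_k\le nd^{-1/4}$. Both $y/n$ and $y\sigma Q$ are at most $Cd^{-1/4}\log n$. The left side is at least $c\{\mu(Q_k)-\mu(Q_{k+1})\}-Cd^{-1/4}$.

Hence $\mu(Q_k)\le C\mu(Q_{k+1})+C\epsilon_1$. Since $\mu(Q_{k_0})=0$, we obtain $\mu(Q_1)\le C\epsilon_1$.

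**Step 5: the other rows follow $x$.** Now take $Q=Q_1$, so that $(S\tilde p)_i\asymp1/n$. Let $\mathsf T=\operatorname{diag}(g)^2S$. Suppose that $\lceil\zeta n\rceil$ nodes satisfy $\tilde p_i>(1+2\gamma)(\mathsf T\tilde p)_i$. Applying (8) to them with $r=\gamma$ gives
$$c\gamma^2\le C\epsilon_1/\zeta+C\sqrt{\log(e/\zeta)/(m\zeta)}\le Cd^{-1/72}\log n+Cm^{-1/8}\sqrt{\log m}.$$
This is false for large $m_0$ and $n$, because $\gamma^2=m^{-1/50}\ge d^{-1/100}$. The choice $r=-\gamma$ treats the nodes with $\tilde p_i<(1-2\gamma)(\mathsf T\tilde p)_i$ in the same way. Therefore
$$\tilde p_i=(1+O(\gamma))(\mathsf T\tilde p)_i\quad\text{for all but }2\zeta n\text{ nodes}.\tag{9}$$

Put $\phi=nSx$, whose entries have order one. Then $\mathsf Tx=x$ and $\phi'\mathsf T=\phi'$. By (9) and $\zeta\le2\gamma$, the negative part of $\tilde p-\mathsf T\tilde p$ has $\ell_1$ norm $O(\gamma)$. Since $\phi'(\tilde p-\mathsf T\tilde p)=0$, so does the positive part.

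The matrix $\operatorname{diag}(\phi)\mathsf T\operatorname{diag}(\phi)^{-1}$ is column stochastic, with off-diagonal entries at least $c/n$. It therefore contracts vectors with zero sum by a factor $1-c$ in $\ell_1$. This gives $\|\tilde p-\lambda x\|_1\le C\gamma$ for $\lambda=\phi'\tilde p/\phi'x$. Summing the coordinates shows that $\lambda=1+O(\gamma)$.

Hence $\max_i|(\mathsf T\tilde p)_i-x_i|\le C\gamma/n$, and the nodes in (9) satisfy $p_i=(1+O(\gamma))x_i$. By (6), $\|z_i\|^2=(1+O(\epsilon_0))s^2\mathcal E^2np_i/\alpha_i^2$, which proves the lemma. ∎

### A.4 Proof of Lemma 4.3

**Averages of $\xi$.** W.h.p.,
$$\Big\|\frac1n\sum_{i\in\mathcal N_k}\frac{\xi_i}{\omega_i}\Big\|\le Cd^{-1/4},\qquad\frac1n\sum_{i\text{ mixed}}\|\xi_i\|\le Cq,\tag{10}$$
$$\sup_{u\ge-\log n}\Big|\frac1n\sum_{i\in\mathcal N_k}\{(\xi_i(l)-u)_+-\nu_{il}\psi(u/\nu_{il})\}\Big|\le Cd^{-1/4}.\tag{11}$$
To see this, note that changing one edge changes each average by at most $C\sigma/n$, and that each edge has variance at most $Cd/n$. By Freedman's inequality, a deviation of $d^{-1/4}$ from the mean has probability at most $2e^{-cn/\sqrt d}$. The Berry–Esseen bound in Wasserstein distance shows that the mean in (11) is $O(\sigma)$. A grid of mesh $d^{-1/4}$ on $[-\log n,\log n]$, and monotonicity beyond it, give uniformity in $u$.

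**Locating the centers.** Put $\bar v_k=(v_k,0)$. By Lemma 4.1, $\|\hat X_i^*-(X_i^*,0)\|\le C(\|e_i\|+\|z_i\|)$, and the root mean square of these distances is $O(\sigma+s)$. The average cost of the centers $\bar v_k$ is thus $o(1)$. Since $|\mathcal N_k|\ge cn$, the optimal centers can be ordered so that $\hat v_k=\bar v_k+o(1)$.

Fix $k$, and write $h=\hat v_k-\bar v_k$ and $y_i=\hat X_i^*-\bar v_k$. The cluster $\mathcal C_k$ assigned to $\hat v_k$ differs from $\mathcal N_k$ by $o(n)$ nodes, and $h$ minimizes $\sum_{\mathcal C_k}\|y_i-h\|$.

Compare $h$ with zero. The difference $\|y_i-h\|-\|y_i\|$ is at least $\|h\|-2\|y_i\|$ on $\mathcal N_k$, and at least $-\|h\|$ elsewhere. This gives $\|h\|\le C(\sigma+s)$, which proves the lemma for bounded $m$. From now on $m\ge m_0$, with $m_0$ enlarged as needed.

**Size of the shift.** Call a node *regular* if it satisfies the estimate in Lemma 4.2 and $\|e_i\|\le\gamma s$. Since $1/(\gamma^2m)\le\zeta$, all but $C\zeta n$ nodes are regular. Each regular $i\in\mathcal N_k$ lies in $\mathcal C_k$ and satisfies
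$$\hat X_i^*=\frac{(v_k+e_iV,\ z_i)}{1+O(\|e_i\|+s^2)},\qquad\|y_i\|=(1+O(\gamma))s\omega_i.$$
Since $s^2\le\sigma$, the matrix with these rows $y_i$ has spectral norm at most $C\sqrt n\sigma$. So at most $C\zeta n$ of them have $|\langle y_i,h\rangle|>\gamma s\|h\|$. Remove those, and call the remaining set $\mathcal R$. For $i\in\mathcal R$,
$$a_i:=\|y_i-h\|^{-1}=(1+O(\gamma))(s^2\omega_i^2+\|h\|^2)^{-1/2}.$$

The subgradient condition at the minimizer is
$$h\sum_{\mathcal R}a_i=\sum_{\mathcal R}a_iy_i+\sum_{\mathcal C_k\setminus\mathcal R}n_i,\tag{12}$$
where $\|n_i\|\le1$, and $n_i=(y_i-h)/\|y_i-h\|$ whenever $y_i\ne h$. The spectral norm bound gives
$$\|h\|\le C\sigma+C(q+\zeta)(s+\|h\|).$$
Also $\zeta s\le m^{-1/4}\sigma+d^{-1/90}qs\le\gamma\beta$. Hence $\|h\|\le C\beta$, which bounds $B$ and $G$. It also shows that $a_i=(1+O(\gamma+q))/(s\omega_i)$.

**Direction of the shift.** For $y\in\mathbb R^{K+m}$, let $[y]$ denote its first $K$ coordinates multiplied by $V^{-1}$. Thus $[h]=B_k$.

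For $l\ne k$ and $i\in\mathcal R$, we have $[y_i]_l=(1+O(s))e_i(l)$. The $a_i$-weighted mean of these numbers is $O((\gamma+q)\sigma)$. This follows from (10), Lemma 4.1 and the Cauchy–Schwarz inequality on $\mathcal N_k\setminus\mathcal R$, since $\sqrt\zeta\le2\gamma$. For $l=k$ the weighted mean is $O(\sigma)$. So (12) gives
$$B_{kl}=s\Big(\sum_{\mathcal N_k}\omega_i^{-1}\Big)^{-1}\sum_i[n_i]_l+O((\gamma+q)\beta)+O(\sigma)1_{k=l},\tag{13}$$
where the last sum is over the regular mixed nodes of $\mathcal C_k$.

Each such node has $\|y_i-h\|\ge cs$. Its membership weights are nonnegative, so $[y_i-h]_l\ge-C(\gamma s+\beta)$ for $l\neq k$. Hence $[n_i]_l\ge-C(\gamma+q)$.

The regular nodes of $\mathcal M_k$ supplied by (A3) belong to $\mathcal C_k$ and have $[n_i]_l\ge c$. There are at least $(cq-C\zeta)n$ of them. Thus (13) gives
$$B_{kl}\ge cqs-C(\gamma+q)\beta\ge\sigma(ct-C).$$

Under (A4), all but $o(qn)+C\zeta n$ mixed nodes are regular and have margin and all weights above $1/\log n$. Those in $\mathcal M_k$ lie in $\mathcal C_k$ and satisfy
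$$[n_i]=\frac{(X_i^*-v_k)V^{-1}}{\|X_i^*-v_k\|}+O(s\log n).$$
Substituting this into (13) proves the last assertion. ∎

### A.5 Proof of Lemma 4.4

Put $V_1=(I+B)V$. The row $\hat Y_i$ is a positive multiple of
$$\{(\pi_i+e_i)VV_1'+z_iG'\}(V_1V_1'+GG')^{-1}=\pi_i+w_i+r_i,\qquad w_i=\sigma\xi_i-\pi_iB,$$
where the equality defines $r_i$. We have $\|GG'\|\le C\beta^2$ and $\|ZG'\|_F\le\|Z\|\|G\|_F\le C\sqrt n\sigma\beta$. Expanding $(I+B)^{-1}$ gives
$$\Big(\frac1n\sum_i\|r_i\|^2\Big)^{1/2}\le C(\beta^2+\sigma^2\log n)=o(q\beta).\tag{14}$$
Here we used $\beta/q\le2d^{-1/4}$.

Let $\ell_i=\|\hat\pi_i-\pi_i\|_1$. The map $y\mapsto y_+/\|y_+\|_1$ is Lipschitz near the simplex, and $\ell_i\le2$. Therefore
$$\ell_i\le C\|w_i+r_i\|,\qquad n^{-1}\sum_i\ell_i^2\le C\beta^2.\tag{15}$$
In particular, our ordering of the centers attains the minimum in $\operatorname{Err}(m)$. The bound for the mixed nodes follows from (10), (14) and (15).

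Expanding the same map gives
$$\ell_i=2\sum_{l\ne k}(\sigma\xi_i(l)-B_{kl})_++O(\|r_i\|+\|w_i\|^2)\quad\text{if }i\in\mathcal N_k,\tag{16}$$
$$\ell_i=\|w_i-(w_i\mathbf 1)\pi_i\|_1+O(\|r_i\|+\|w_i\|^2\log n)\quad\text{if }\min_l\pi_i(l)\ge\frac1{\log n}.\tag{17}$$
The remainders sum to $o(nq\beta)$. Now sum (16) and apply (11), noting that $d^{-1/4}=o(q)$. ∎

### A.6 Proofs of Theorems 4.5 and 4.6

Lemma 4.3 and Gaussian tail bounds give $ce^{-Ct^2}\le\Phi(B/\sigma)\le Ce^{-ct^2}$. For every fixed $C>0$,
$$q=o(e^{-Ct^2}+qt)\quad\text{uniformly in }t\ge0.\tag{18}$$
Lemma 4.4 now proves the upper bound in Theorem 4.5. It also proves the lower bound for $t\le t_0$, where $t_0$ is any constant.

For $t\ge t_0$ with $t_0$ large, the matrix $U=B/(\sigma t)$ has bounded entries and off-diagonal entries at least $c$. By the Perron–Frobenius theorem, applied after adding a multiple of $I$, only one positive probability vector is a left eigenvector of $U$. By compactness,
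$$\|\pi U-(\pi U\mathbf 1)\pi\|_1+\|\tilde\pi U-(\tilde\pi U\mathbf 1)\tilde\pi\|_1\ge c$$
whenever the probability vectors $\pi,\tilde\pi$ have entries and mutual distance bounded below.

Pair the nodes supplied by (A3) in $\mathcal M_1$ with those in $\mathcal M_2$. Their margins ensure this separation. By (17) and (10), the mixed nodes contribute at least
$$cq\sigma t-Cq\sigma-o(q\beta)\ge c'q\sigma t.$$
Adding the contribution of the pure nodes proves Theorem 4.5. The same argument with $U=b$ shows that $\Gamma\asymp1$.

Now assume (A4) and $m\to\infty$. By Lemma 4.3, (10), (15) and (17), the mixed nodes contribute $\sigma\{\Gamma qt+o(qt)+O(q)\}$. For $k\ne l$, we have $B_{kl}/\sigma=tb_{kl}+o(1+t)$.

If $t\ge1$, this last number lies between $(1-\epsilon)tb_{kl}$ and $(1+\epsilon)tb_{kl}$, and $\Phi$ is monotone. If $t\le1$, then $\Phi(B/\sigma)=(1+o(1))\Phi(tb)$. Lemma 4.4 and (18) complete the proof of Theorem 4.6. ∎

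### A.7 Proof of Theorem 4.7

**(a)** Three facts hold w.h.p. for all $m$.

1. *$\hat q(m)\ge cq$.* If a node supplied by (A3) is estimated as pure, then $\ell_i\ge c$. By (15), only $C\beta^2n=o(qn)$ nodes have $\ell_i\ge c$.

2. *If $t\ge C_1\sqrt{\log(1/q)}$ with $C_1$ large, then $\hat q(m)\le2q$.* Apart from $O(\beta^2n)$ nodes, a node of $\mathcal N_k$ estimated as mixed has $\|r_i\|\ge c\beta$ or $\xi_i(l)\ge ct$ for some $l\ne k$. By (14) and (11), there are $o(qn)$ such nodes.

3. *At most $(\hat q(m)+2q)n$ nodes have $\ell_i\ne0$.* Such a node is mixed, is estimated as mixed, or has $\ell_i=2$. By (15) and Cauchy–Schwarz, it follows that $\operatorname{Err}(m)\le C\beta\sqrt{\hat q(m)+q}$.

Let $m_1=\lceil C_1^2q^{-2}\log(1/q)\rceil$. W.h.p., $m_1\le\bar d^{1/3}\le\sqrt d$. Fact 2 gives
$$\hat m^{1/4}\hat q(\hat m)\le2qm_1^{1/4}.\tag{19}$$
By Fact 1, $\hat m\le Cm_1$. Since $\hat m\ge1$, (19) also gives $\hat q(\hat m)\le q^{1/3}$. Fact 3 and Theorem 4.5 then imply $e^{-Cq^2\hat m}\le q^{1/7}$, so $\hat m\ge cm_1$. Returning to (19), we find $\hat q(\hat m)\le Cq$.

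Thus only $Cqn$ nodes have a nonzero error at $\hat m$. Sum (16) over the pure ones, using $B_{kl}\ge-C\sigma$ and (11). For $u\ge0$, their contribution is at most
$$C\sigma\{e^{-cu^2}+d^{-1/4}+q(u+1)\}+o(q\beta).$$
Take $u=C\sqrt{\log(1/q)}$. The mixed nodes contribute at most $Cq\beta$, and $\beta\le C\sigma\sqrt{\log(1/q)}$. This proves (a).

**(b)** We use the sparse two-point prior of the normal means problem [4]. Independently with probability $q/2$, change each node of $\mathcal N_1$ to the membership $(1-h,h,0,\dots,0)$, where $h=c_1\sqrt{\log(1/q)/d}$.

Except with probability $e^{-cqn}$, at most $qn$ nodes change. In that case the normalizing factors change by $o(1)$, and (A1)–(A3) hold with $2q$. Every changed node then has $1-\pi_i(1)\ge ch$.

Fix $i\in\mathcal N_1$ and reveal all the other memberships. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $A$ when $i$ is unchanged and changed. Each edge probability at $i$ moves by $O(hd/n)$. For small $c_1$, it follows that
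$$\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2\le e^{Cdh^2}\le q^{-1/2}.$$
By Cauchy–Schwarz, an event with $\mathbb P_0$-probability below $q$ has $\mathbb P_1$-probability below $q^{1/4}$. Every test of whether $i$ changed therefore errs with probability at least $q/4$ under the prior.

Given an estimator $\tilde\Pi$, align its columns with the original $\Pi$. This increases its error by at most a constant factor, because the original and changed matrices differ by $o(n)$ in $\ell_1$ and each community has at least $cn$ pure nodes. Declare node $i$ changed when $1-\tilde\pi_i(1)>ch/2$. Each wrong decision costs at least $ch/2$. The prior expected error is therefore at least $cqh-Ce^{-cqn}\ge c'qh$, and some admissible configuration has expected error at least this large. ∎
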